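# Minimax estimation of the canonical correlation between network structure and high-dimensional node covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The association between a network and its node covariates can be summarized by the canonical correlation $\rho$ between the covariates and the unobserved latent positions. Fuchs-Kreiß and Levin (2025) approximate $\rho$ by a ridge-regularized canonical correlation analysis of the adjacency matrix. For dense binary networks and a fixed number $p$ of covariates, their error bound is at best $n^{-1/3}$. We show that no deterministic choice of ridge parameter improves this rate uniformly, and we construct an estimator whose error is of order $n^{-1}$. More generally, at edge density $s$ its error is of order $p^{1/4}/(n\sqrt s)$, for every $p$ and every average degree above a constant. A matching lower bound shows that this is the minimax rate. The estimator does not need the latent dimension and also applies to weighted networks. For binary networks with diverging degree and a nondegenerate $\rho$, a one-step correction is asymptotically normal, with variance arbitrarily close to the local minimax bound.

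## 1 Introduction

The vertices of an observed network usually carry further measurements, such as user profiles, protein annotations or the words on a web page. An analyst may want to know whether these measurements are related to the network, and also how strongly. In a friendship network, for instance, demographic variables may reproduce a latent social dimension almost exactly, or they may explain a small part of it. With enough users, a test of independence rejects in both cases.

Under a random dot product graph, a natural measure of strength is the leading canonical correlation $\rho$ between the latent positions $X$ and the covariates $Z$. Since $X$ is hidden, $\rho$ must be recovered from the adjacency matrix $A$. Fuchs-Kreiß and Levin (2025) apply canonical correlation analysis (CCA) to $A$ and $Z$ with a ridge parameter $\gamma$. Their Theorem 3.13 states that, for fixed $p$, the resulting coefficient obeys

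$$|\rho^{(\gamma)}-\rho|=O_P\Big(\frac{\eta_n}{\sqrt{\gamma n}}+\frac{\gamma}{n}+\frac{\zeta_n}{n^{3/2}}\Big).\tag{1}$$

Here $\eta_n$ bounds the spectral norm of the edge noise and $\zeta_n$ bounds its bilinear forms. In a dense binary network $\eta_n=\sqrt n$, and the best choice of $\gamma$ gives $n^{-1/3}$. We determine how accurately $\rho$ can be recovered by any method.

**Contribution.** Our main result, Theorem 3.4, replaces (1) by a bound for a new estimator $\hat\rho$. For a binary network with edge density $s$, it reads

$$|\hat\rho^2-\rho^2|=O_P\big(\rho\,\epsilon+\sqrt p\,\epsilon^2\big),\qquad |\hat\rho-\rho|=O_P\big(p^{1/4}\epsilon\big),\qquad \epsilon=\frac1{n\sqrt s}.$$

Thus $\epsilon^{-2}$ is of the order of the number of edges. In a dense network the error is $n^{-1}$ for fixed $p$, and at most $n^{-3/4}$ for any $p$. Three further results complete the picture.

- Theorem 3.3 sharpens (1) for the ridge coefficient itself and shows that its worst-case error cannot fall below $n^{-1/3}$.
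- Theorem 3.6 shows that both displayed rates are minimax, with no logarithmic gap, and that some lower bound on the average degree is necessary.
- Theorem 3.7 identifies the optimal asymptotic variance and yields confidence intervals.

### 1.1 Prior Work

Tests of dependence between a network and node attributes were developed by Fosdick and Hoff (2015) and Lee et al. (2019). Wen and Szabó (2026) test joint independence for latent position graphs. The work closest to ours is Fuchs-Kreiß and Levin (2025), whose model and target we adopt. Besides (1), they prove for fixed $p$ that CCA on estimated latent positions is consistent.

Similar difficulties arise in network regression. Le and Li (2022) estimate the angles between a covariate space and a network eigenspace by plug-in. Without a parametric network model, their inference needs average degree above roughly $\sqrt n$. Bias from noisy embeddings or centralities is discussed by Hayes et al. (2025), Cai (2022) and Nath et al. (2025), and the last two propose corrections. For regression on acyclic subgraph counts, Li, Chakraborty and Lunde (2025) reach any diverging degree by removing overlapping terms from a Gram matrix.

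In matrix denoising, Li et al. (2021) and Agterberg (2023) debias linear functions of individual eigenvectors under Gaussian noise. Chen et al. (2021) show that independent asymmetric noise removes much of the bias of an eigendecomposition, and Bao et al. (2026) use random splitting to estimate spikes under heteroscedastic noise. Our target is a ratio of quadratic forms of arbitrary rank on an eigenspace. We know of no earlier minimax rate or efficiency bound for it.

Several of our tools are borrowed. Partitioning the vertices and aligning the resulting views through cross-moments appears in Anandkumar et al. (2014). Using one noisy measurement as an instrument for another is classical, and our use of asymmetry is in the spirit of Chen et al. (2021). The lower bound follows the pattern for quadratic functionals of a Gaussian mean (Collier et al., 2017; Tsybakov, 2009). One-step estimation from a discretized pilot is due to Le Cam, and Xie and Xu (2023) apply one-step estimation to individual latent positions.

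### 1.2 Roadmap and Notation

Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius and maximum row norms. The symbols $\langle\cdot,\cdot\rangle$, $\circ$ and $\dagger$ denote the Frobenius inner product, the entrywise product and the pseudoinverse. The centering matrix is $M=I-\mathbf 1\mathbf 1^\top/n$. Subscripts $i,j$ select rows, viewed as column vectors, and subscripts $a,b$ select blocks. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

## 2 Setup and Methodology

We observe a symmetric matrix $A\in\mathbb R^{n\times n}$ and covariates $Z\in\mathbb R^{n\times p}$. The latent positions are the rows of $X\in\mathbb R^{n\times d}$. Given $(X,Z)$, the entries $\{A_{ij}:i\le j\}$ are independent, and

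$$\mathbb E A_{ij}=P_{ij}\quad(i\ne j),\qquad P=sXX^\top .$$

Put $E=A-P$ and $\lambda=ns$. The dimension $d$ is fixed, while $p$ and the density $s\in(0,1]$ may vary with $n$. We call the network *binary* if $0\le X_i^\top X_j\le1$ for all $i,j$, the off-diagonal entries of $A$ are Bernoulli, and $A_{ii}=0$.

Unless stated otherwise, $(X,Z)$ is a deterministic sequence. The model of Fuchs-Kreiß and Levin, with $s=1$ and i.i.d. pairs $(X_i,Z_i)$, is covered by conditioning.

Let $K$ be the orthogonal projection onto the column space of $MZ$. The CCA coefficient $\rho=\rho_{X,Z}$ and its full-network ridge counterpart are

$$\rho^2=\max_{0\neq u\in\operatorname{col}(X)}\frac{u^\top Ku}{u^\top Mu},\qquad \rho^{(\gamma)}=\big\|(AMA+n\gamma I)^{-1/2}AK\big\|.\tag{2}$$

For large $p$ one may prefer $K=MZ(Z^\top MZ+n\alpha I)^{-1}Z^\top M$ with $\alpha>0$. Theorems 3.4 and 3.7 allow any $K$ computed from $Z$ with $0\preceq K\preceq M$. We write $q=\|K\|_F^2$. For both choices above, $q\le\min(p,n)$.

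### 2.1 The Three-Block Estimator

The coefficient $\rho$ depends on $X$ only through its column space. If $W$ is independent of a block of $A$, the product of that block with $W$ has mean equal to the corresponding rows of $X$ times a small matrix. This is true even if $W$ is a crude estimate of the eigenvectors. We form two such products and correlate them with each other, so that squared noise does not accumulate.

1. Assign each vertex independently and uniformly to one of three groups, indexed modulo 3. Let $A_{ab}$ denote the resulting blocks.
2. From the diagonal blocks alone, form symmetric pilot estimates $\tilde A_a$ of $P_{aa}$ and a threshold $\tau$. Let $\hat d$ be the number of singular values of $\tilde A_1$ above $\tau$. Let $W_a$ hold orthonormal eigenvectors for the $\hat d$ eigenvalues of $\tilde A_a$ that are largest in magnitude.
3. For $a\ne b$ put $\Gamma_{ab}=W_a^\top A_{ab}W_b$, and set
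$$T_1=I,\qquad T_2=\Gamma_{32}^{-1}\Gamma_{31},\qquad T_3=\Gamma_{23}^{-1}\Gamma_{21}.$$
4. Define $Y^+,Y^-\in\mathbb R^{n\times\hat d}$ by their row blocks $Y^\pm_a=A_{a,a\pm1}W_{a\pm1}T_{a\pm1}$.
5. Let $\hat\rho^2$ be the largest real part, truncated to $[0,1]$, of an eigenvalue of
$$\hat S=(Y^{-\top}MY^+)^{-1}\,Y^{-\top}KY^+ .$$

Here and below, an estimator is set to zero if a step is undefined. The cost is three truncated eigendecompositions and a few products with $\hat d$-column matrices.

For binary networks we use a pilot with no tuning parameter. Let $\hat\lambda=n^{-1}\sum_a\mathbf 1^\top A_{aa}\mathbf 1$. Obtain $\tilde A_a$ from $A_{aa}$ by deleting all edges at vertices whose degree in $A_{aa}$ exceeds $\hat\lambda^{5/4}$, and take $\tau=\hat\lambda^{3/4}$.

### 2.2 A One-Step Correction for Binary Networks

Bernoulli edges have unequal variances $v_{ij}=P_{ij}(1-P_{ij})$, which an efficient estimator must take into account. Let $u$ be a maximizer in (2) with $u^\top Mu=1$, and put $h=(K-\rho^2M)u$. Define

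$$V_*=\min\Big\{\tfrac12\sum_{i,j}v_{ij}C_{ij}^2:\ C=C^\top,\ CP=2hu^\top\Big\},\tag{3}$$

and let $C^*$ be the minimizer. We estimate these quantities as follows.

1. Draw $\vartheta$ uniformly from $[0,1]$. Round each entry of $\Gamma_{ab}$ to the nearest point of $\hat\lambda^{1/2}(\mathbb Z+\vartheta)$, obtaining $\tilde\Gamma_{ab}$.
2. Let $\tilde P$ be the best rank-$\hat d$ approximation of the matrix with diagonal blocks $\tilde A_a$ and off-diagonal blocks $W_a\tilde\Gamma_{ab}W_b^\top$.
3. Solve (2) and (3) with $\tilde P$ and its column space in place of $P$ and $\operatorname{col}(X)$. When computing the variances, truncate the entries of $\tilde P$ to $[c_0s,(1-c_0)s]$ for a small constant $c_0>0$. Call the minimizer $\tilde C$ and the minimum $\tilde V$.

Let $\pi_{ij}=3/2$ if $i$ and $j$ lie in different groups, and $\pi_{ij}=0$ otherwise. The corrected estimate of $\rho^2$ is

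$$\hat\rho^2+\tfrac12\big\langle\pi\circ\tilde C,\ A-\hat P\big\rangle,\qquad \hat P=Y^+(\Gamma_{12}T_2)^{-1}Y^{-\top}.\tag{4}$$

Let $\hat\theta_J$ be the average of (4) over $J$ independent draws of the partition and of $\vartheta$, and take $\tilde V$ from the first draw. Unlike $\hat\rho$, this estimator uses prior bounds on the edge probabilities.

## 3 Main Results

We use three assumptions, on the latent positions, the edge noise and the pilot. None of them restricts $Z$.

**Assumption 1.** For a constant $\kappa\ge1$, we have $\kappa^{-1}I\preceq X^\top MX/n\preceq X^\top X/n\preceq\kappa I$. Also $\|X\|_{2,\infty}=o(\sqrt n)$.

**Assumption 2.** For $i\neq j$ we have $\operatorname{Var}A_{ij}\le\sigma^2$, and $\epsilon:=\sigma/\lambda=O(n^{-1/2})$.

**Assumption 3.** For a deterministic sequence $\eta$, w.h.p. $\max_a\|\tilde A_a-P_{aa}\|\le\eta<\tau\le\lambda/(16\kappa)$.

Assumption 1 holds almost surely for large $n$ if the $X_i$ are i.i.d. with a finite, invertible covariance.

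Assumption 2 takes the place of the bilinear-form condition behind $\zeta_n$ in (1). It holds in both settings where Fuchs-Kreiß and Levin verify their conditions: dense binary networks, and $(\nu,b)$-sub-gamma noise with $(\nu+b^2)\log^2n=o(n)$, where $\sigma^2=\nu$.

If $s=1$ and $\|E\|=O_P(\eta_n)$, Assumption 3 holds for $\tilde A_a=A_{aa}$ and $\tau=\sqrt{n\gamma}$ whenever $\eta_n^2/n\ll\gamma\ll n$. This is the range of $\gamma$ in which (1) gives consistency. For sparse networks we use the following result.

**Theorem 3.1** (Le, Levina and Vershynin, 2017, Theorem 2.1). *Let $G$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{ij}$, and let $D=m\max p_{ij}$. With probability at least $1-m^{-1}$, the following holds. If the weights of the edges at any set of at most $10m/D$ vertices are reduced, and the resulting matrix $G'$ has maximal degree $D'$, then $\|G'-\mathbb EG\|\lesssim\sqrt D+\sqrt{D'}$, with an absolute constant.*

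**Lemma 3.2.** *There is a constant $\lambda_0=\lambda_0(\kappa)$ with the following property. A binary network obeying Assumption 1 and $ns\ge\lambda_0$ satisfies Assumption 2 with $\epsilon=1/(n\sqrt s)$. With the pilot of Section 2.1, it satisfies Assumption 3 with $\eta\asymp\lambda^{5/8}$.*

The proof is in Appendix B.

### 3.1 Results for Ridge-Regularized CCA

We first determine what the existing estimator can achieve.

**Theorem 3.3.** *Let $s=1$ and let $K$ be the projection onto $\operatorname{col}(MZ)$.*

*(a) Suppose that Assumption 1 holds, $\|E\|=O_P(\eta_n)$ and $0<\gamma=O(n)$. Then, for any $p$,*
$$\big|(\rho^{(\gamma)})^2-\rho^2\big|=O_P\Big(\frac{\eta_n^2}{\gamma n}+\frac{\rho^2\gamma}{n}\Big).$$

*(b) Consider a binary network with $d=p=1$ and $X_i$ i.i.d. uniform on $[1/4,3/4]$. Let $Z$ be either $X$ or an independent copy of $X$. There is $c>0$ such that, for every deterministic sequence $\gamma>0$, the larger of the two probabilities of $\{|\rho^{(\gamma)}-\rho|\ge cn^{-1/3}\}$ tends to one.*

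The proof is in Appendix A. Part (a) implies (1) without the term in $\zeta_n$. If $\eta_n=\sqrt n$ and $\rho$ is bounded away from zero, it gives the rate $n^{-1/2}$ at $\gamma=\sqrt n$. Part (b) shows that a uniformly better rate needs a different procedure.

### 3.2 Results for the Three-Block Estimator

The next theorem is our main result. It is proved in Appendix C.

**Theorem 3.4.** *Under Assumptions 1–3, for any $p$ and any $Z$,*
$$|\hat\rho^2-\rho^2|=O_P\big(\rho\,\epsilon+\sqrt q\,\epsilon^2\big),\qquad |\hat\rho-\rho|=O_P\Big(\epsilon+\min\Big\{q^{1/4}\epsilon,\ \frac{\sqrt q\,\epsilon^2}{\rho}\Big\}\Big).$$

Since $\sqrt q\,\epsilon=O(1)$, Lemma 3.2 gives the following.

**Corollary 3.5.** *For a binary network obeying Assumption 1 and $ns\ge\lambda_0$,*
$$|\hat\rho-\rho|=O_P\Big(\frac{\min(p,n)^{1/4}}{n\sqrt s}\Big).$$
*If $p$ is bounded or $\rho$ is bounded away from zero, then $|\hat\rho-\rho|=O_P(1/(n\sqrt s))$.*

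In the last two cases, $\sqrt n(\hat\rho-\rho)\to0$ in probability as soon as $ns\to\infty$. In the i.i.d. model, any root-$n$ limit law for the unobservable $\rho_{X,Z}$ therefore holds for $\hat\rho$ too, however slowly the degree grows.

For the lower bound, fix $\kappa\ge8(d+1)^2$ and let $K$ be the projection. Let $\mathcal C(p,r)$ be the set of pairs $(X,Z)$ with

$$0\le X_i^\top X_j\le1,\qquad X^\top MX/n\succeq\kappa^{-1}I,\qquad \operatorname{rank}(MZ)=p,\qquad \rho\le r.$$

Theorem 3.4 holds along every sequence in these classes when $ns\geq\lambda_0$, and hence uniformly over them. Below, $\psi$ ranges over all possibly randomized functions of $(A,Z)$, and may use $d$ and $s$.

**Theorem 3.6.** *Let the network be binary and put $\epsilon=1/(n\sqrt s)$. There is $c=c(d)>0$ such that the following hold for all large $n$.*

*(a) If $1\le p\le n-d-1$ and $p^{1/4}\epsilon\le r\le1$, then*
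$$\inf_\psi\sup_{\mathcal C(p,r)}\mathbb P\big\{|\psi-\rho^2|\ge c(r\epsilon+\sqrt p\,\epsilon^2)\big\}\ge\tfrac13,\qquad \inf_\psi\sup_{\mathcal C(p,r)}\mathbb P\big\{|\psi-\rho|\ge cp^{1/4}\epsilon\big\}\ge\tfrac13 .$$

*(b) If $d=p=1$ and $ns\geq1$, there are two laws for i.i.d. pairs $(X_i,Z_i)$, with variances bounded away from zero, such that every $\psi$ has $\mathbb P\{|\psi-\rho_{X,Z}|\ge c\epsilon\}\ge1/4$ under one of them.*

*(c) If $d=2$, $p=\lfloor n/8\rfloor$ and $ns\le1$, then $\inf_\psi\sup_{\mathcal C(p,1)}\mathbb P\{|\psi-\rho|\ge1/2\}\ge1/3$.*

The proof is in Appendix D. Part (a) covers every nontrivial $p$, because $\operatorname{rank}(MZ)\ge n-d$ forces $\rho=1$. Part (b) shows that the rate $n^{-1}$ is also optimal in the dense i.i.d. setting of (1). Part (c) shows that the condition $ns\ge\lambda_0$ can be improved only in its constant.

### 3.3 Results for the One-Step Estimator

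To identify the optimal constant we need $\rho$ to be a nondegenerate parameter.

**Assumption 4.** The network is binary, $ns\to\infty$, and $\kappa^{-1}\le X_i^\top X_j\le1-\kappa^{-1}$ for all $i,j$. We have $\|h\|\ge\kappa^{-1}$. If $d\geq2$, the two largest squared canonical correlations differ by at least $\kappa^{-1}$. Finally,
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sum_ih_i^2\,1\{nh_i^2>t\}=0.\tag{5}$$

In general $\|h\|^2\le\rho^2(1-\rho^2)$, with equality when $K$ is a projection. For i.i.d. pairs with fixed $p$ and finite, invertible covariances, $\sqrt n\,h_i$ is an affine function of $(X_i,Z_i)$ with bounded coefficients, so (5) holds almost surely.

**Theorem 3.7.** *Suppose that Assumptions 1 and 4 hold and $c_0<1/\kappa$. Let $p$ be arbitrary. Then $V_*\asymp1/(n^2s)$, and the following hold.*

*(a) We have $\tilde V/V_*\to1$ in probability. For each fixed $J$,*
$$V_*^{-1/2}(\hat\theta_J-\rho^2)\ \Rightarrow\ N\Big(0,\ 1+\frac1{2J}\Big).$$

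*(b) There are latent positions $X^{(t)}$, $t\in\mathbb R$, with $X^{(0)}=X$ and $\|X^{(t)}-X\|_{2,\infty}\to0$, whose coefficients $\rho_t$ have the following property. For every sequence of estimators $\psi$ and every bounded, continuous, nondecreasing $\ell\ge0$,*
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}\ \mathbb E_t\,\ell\big(V_*^{-1/2}|\psi-\rho_t^2|\big)\ \ge\ \mathbb E\,\ell(|N(0,1)|).$$
*The limit in (a) also holds under each $X^{(t)}$, with $\rho_t$ in place of $\rho$.*

The proof is in Appendix E. Since $J$ is arbitrary, $V_*$ is the exact local asymptotic minimax variance. Ten partitions bring the variance within five percent of it.

## 4 Discussion and Conclusion

The canonical correlation between latent positions and covariates can be recovered at the rate $p^{1/4}/(n\sqrt s)$, and no faster in the worst case. This is far more accurate than the recovery of any single latent position. The rate persists at large constant degree, where the pilot need not be consistent.

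Several questions remain. We keep $d$ fixed and do not find the best constant $\lambda_0$. The normal limit excludes $\rho\to0$, $\rho\to1$ and ties between the leading canonical correlations, although Theorem 3.4 covers these cases. Covariates computed from $A$ itself lie outside the model. Our results are theoretical, and we have not studied finite-sample performance.

## References

- Agterberg, J. (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.
- Anandkumar, A., Ge, R., Hsu, D. and Kakade, S. (2014). A tensor approach to learning mixed membership community models. *J. Mach. Learn. Res.* 15.
- Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
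- Cai, Y. (2022). Linear regression with centrality measures. arXiv:2210.10024.
- Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.* 49.
- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Fosdick, B. and Hoff, P. (2015). Testing and modeling dependencies between a network and nodal attributes. *J. Amer. Statist. Assoc.* 110.
- Fuchs-Kreiß, A. and Levin, K. (2025). Testing for correlation between network structure and high-dimensional node covariates. arXiv:2509.03772.
- Hayes, A., Fredrickson, M. and Levin, K. (2025). Estimating network-mediated causal effects via principal components network regression. arXiv:2212.12041.
- Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51. Theorem numbering follows arXiv:1506.00669.
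- Le, C. M. and Li, T. (2022). Linear regression and its inference on noisy network-linked data. *J. R. Stat. Soc. B* 84.
- Lee, Y., Shen, C., Priebe, C. and Vogelstein, J. (2019). Network dependence testing via diffusion maps and distance-based correlations. *Biometrika* 106.
- Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.
- Li, W., Chakraborty, N. and Lunde, R. (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.
- Nath, S., Warren, K. and Paul, S. (2025). Identifying peer influence in therapeutic communities adjusting for latent homophily. arXiv:2203.14223.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Wen, X. and Szabó, Z. (2026). Joint independence testing for latent position random graphs. arXiv:2610.34544.
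- Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *J. Amer. Statist. Assoc.* 118.

## Appendix A. Proof of Theorem 3.3

Throughout the appendices we write

$$B=X^\top MX/n,\qquad U=X(nB)^{-1/2},\qquad S=U^\top KU,$$

and $H$ is the projection onto $\operatorname{col}(X)$. Then $P=\lambda UBU^\top$ and $U^\top MU=I$. The eigenvalues of $S$ are the squared canonical correlations, so $\|S\|=\rho^2$. Assumption 1 gives

$$I\preceq U^\top U\preceq\kappa^2I,\qquad \|B^{\pm1}\|\le\kappa,\qquad \|P^\dagger\|\le\kappa/\lambda .$$

**Part (a).** Put $t=n\gamma$. For a unit vector $z\in\operatorname{col}(K)$, let $f(z)=z^\top A(AMA+tI)^{-1}Az$. Then $(\rho^{(\gamma)})^2=\max_zf(z)$ and $\rho^2=\max_z\|U^\top z\|^2$. Since $Mz=z$, the ridge regression formula gives

$$1-f(z)=\min_w\big\{\|z-MAw\|^2+t\|w\|^2\big\}.$$

Let $r=z-MUU^\top z$. Then $Mr=r$, $Pr=0$ and $r^\top z=\|r\|^2=1-\|U^\top z\|^2$. For every $w$,

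$$\|z-MAw\|^2\ge2r^\top(z-MAw)-\|r\|^2\ge\|r\|^2-2\|E\|\|w\|.$$

Adding $t\|w\|^2$ and minimizing yields $f(z)\le\|U^\top z\|^2+\|E\|^2/t$.

For the other direction take $w=P^\dagger UU^\top z$. Then $\|w\|\le\kappa^2\rho/n$ and $z-MAw=r-MEw$. Using $2\|E\|\|w\|\le\|E\|^2/t+t\|w\|^2$, we obtain

$$f(z)\ge\|U^\top z\|^2-\|E\|^2/t-(\|E\|^2+2t)\kappa^4\rho^2/n^2 .$$

Both bounds are uniform in $z$, and $t=O(n^2)$. The claim follows.

**Part (b).** If $\gamma\ge n^{2/3}$, take $Z=X$, so that $\rho=1$. Since $\|MA\|\le n$, we have $f(z)\le n^2/(n^2+t)\le(1+n^{-1/3})^{-1}$.

If $\gamma<n^{2/3}$, take $Z$ independent of $X$, so that $\rho=O_P(n^{-1/2})$. Let $w=(I-H)Ez$. Then $Aw=Ew$ and $z^\top Aw=\|w\|^2$. By Cauchy–Schwarz,

$$f(z)\ge\frac{(z^\top Aw)^2}{\|MAw\|^2+t\|w\|^2}\ge\frac{\|w\|^2}{\|E\|^2+t}.$$

Condition on $(X,Z)$. The edge variances are bounded below, so $\mathbb E\|Ez\|^2\gtrsim n$. The quantity $\|Ez\|$ is a convex, $\sqrt2$-Lipschitz function of independent $[0,1]$-valued variables, so its variance is at most 2 (Boucheron et al., 2013, Theorem 3.17). Also $\mathbb E\|HEz\|^2=O(1)$. Hence $\|w\|^2\gtrsim n$ w.h.p. Theorem 3.1, with no weights reduced, gives $\|E\|^2\lesssim n$ w.h.p. Therefore $f(z)\gtrsim n^{-2/3}$ w.h.p. ∎

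## Appendix B. Supporting Results for the Three-Block Construction

Let $\mathcal F$ be the $\sigma$-field generated by the partition, the diagonal blocks of $A$, and $\vartheta$. By Assumption 1,

$$\mathbb E\|X_a^\top X_a-X^\top X/3\|_F^2\le\sum_i\|X_i\|^4\le d\kappa n\|X\|_{2,\infty}^2=o(n^2).$$

Writing $\sigma_k(\cdot)$ for the $k$-th singular value, we conclude that w.h.p.

$$\sigma_d(P_{aa})\ge\lambda/(4\kappa),\qquad a=1,2,3.\tag{6}$$

**Proof of Lemma 3.2.** Assumption 2 holds with $\sigma^2=s$. Condition on a partition that satisfies (6) and has group sizes $n_a\ge n/4$. Since $0\le P_{ij}\le s$,

$$\mathbf 1^\top P_{aa}\mathbf 1\ge\|P_{aa}\|_F^2/s\ge n\lambda/(16\kappa^2).$$

Thus $3\lambda/(16\kappa^2)-s\le\mathbb E\hat\lambda\le\lambda$, while $\operatorname{Var}\hat\lambda\le2\lambda/n$. It follows that $\lambda/(8\kappa^2)\le\hat\lambda\le2\lambda$ w.h.p. For large $\lambda_0$, this implies $\hat\lambda^{5/4}\ge2\lambda$.

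Fix a group, and let $D\le\lambda$ be its parameter in Theorem 3.1. Every trimmed vertex has degree above $2D$. Let $N$ count the vertices of degree above $2D$. Chernoff's bound gives $\mathbb EN\le n_ae^{-D/3}\le2n_a/D$. One edge changes $N$ by at most 2, so the Efron–Stein inequality gives $\operatorname{Var}N\le2n_aD$. By the inequalities of Markov and Chebyshev,

$$\mathbb P(N>10n_a/D)\le\min\{De^{-D/3},\,D^3/n_a\},$$

which tends to zero uniformly in $D$. Theorem 3.1 now gives, w.h.p.,

$$\|\tilde A_a-P_{aa}\|\lesssim\sqrt\lambda+\hat\lambda^{5/8}+s\lesssim\lambda^{5/8},$$

where the term $s$ accounts for the diagonal. Since $\tau\asymp\lambda^{3/4}$, Assumption 3 holds for large $\lambda_0$. ∎

The remaining lemmas are under Assumptions 1–3. Put $F_a=U_a^\top W_a$.

**Lemma B.1.** *On an event in $\mathcal F$ of probability tending to one, $\hat d=d$, $\|F_a^{-1}\|\le8\kappa^3$ and $\|(I-W_aW_a^\top)U_a\|\le8\kappa^2\eta/\lambda$.*

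*Proof.* Work on the event where (6) and the inequalities of Assumption 3 hold. Weyl's inequality gives

$$\sigma_{d+1}(\tilde A_a)\le\eta<\tau<\lambda/(4\kappa)-\eta\le\sigma_d(\tilde A_a),$$

so $\hat d=d$. For a unit vector $x\in\mathbb R^d$,

$$\lambda\kappa^2\|F_ax\|\ge\|P_{aa}W_ax\|\ge\lambda/(4\kappa)-2\eta\ge\lambda/(8\kappa).$$

Finally, $\|(I-W_aW_a^\top)P_{aa}\|\le2\eta$ and $U_a=P_{aa}P_{aa}^\dagger U_a$, which gives the last bound. ∎

We work on this event from now on. Let $E^+$ agree with $E$ on the three blocks $(a,a+1)$ and vanish elsewhere, and let $E^-=(E^+)^\top$. No edge occurs twice in $E^+$. Given $\mathcal F$, its entries are therefore independent and centered, with variances at most $\sigma^2$.

**Lemma B.2.** *For $\mathcal F$-measurable unit vectors $x,w$ and an $\mathcal F$-measurable matrix $G$,*
$$\mathbb E\big[(x^\top E^+w)^2\mid\mathcal F\big]\le\sigma^2,\qquad \mathbb E\big[\,|x^\top E^+GE^+w|\mid\mathcal F\big]\le3\sigma^2\|G\|_F .$$

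*Proof.* The first bound follows from independence. For the second, write the form as $\sum_{e,f}c_{ef}E^+_eE^+_f$, where $e=(i,j)$, $f=(k,l)$ and $c_{ef}=x_iG_{jk}w_l$. Note that $\sum c_{ef}^2=\|G\|_F^2$.

The products $E^+_eE^+_f$ over distinct unordered pairs with $e\ne f$ are orthogonal. Hence the terms with $e\ne f$ have a sum with second moment at most $2\sigma^4\|G\|_F^2$. The terms with $e=f$ have a sum with expected absolute value at most $\sigma^2\sum_{i,j}|x_iG_{ji}w_j|\le\sigma^2\|G\|_F$. ∎

**Lemma B.3.** *Define $\Xi^\pm=Y^\pm(\lambda BF_1)^{-1}-U$. For $\mathcal F$-measurable $Q\in\mathbb R^{n\times d}$ and symmetric $G\in\mathbb R^{n\times n}$,*
$$Q^\top\Xi^\pm=O_P(\epsilon\|Q\|_F),\qquad \Xi^{-\top}G\,\Xi^+=O_P(\epsilon^2\|G\|_F).$$

*Proof.* Lemmas B.1 and B.2 and the fact that $\epsilon\to0$ give

$$\Gamma_{ab}/\lambda=F_a^\top BF_b+O_P(\epsilon),\qquad T_b=F_b^{-1}F_1+O_P(\epsilon).\tag{7}$$

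Put $L_b=W_b(BF_b)^{-1}$ and $D_b=BF_bT_b(BF_1)^{-1}-I$. Then $L_b$ is $\mathcal F$-measurable with bounded norm, and $D_b=O_P(\epsilon)$. We also have the exact identity $\lambda^{-1}P_{ab}L_b=U_a$. So for $b=a\pm1$,

$$Y_a^\pm(\lambda BF_1)^{-1}=\lambda^{-1}A_{ab}L_b(I+D_b)=(U_a+\lambda^{-1}E_{ab}L_b)(I+D_b).$$

Pad $L_b$ with zero rows, and let $I_a$ be the coordinate projection onto group $a$. Then $\Xi^\pm=R^\pm+N^\pm$, where

$$R^\pm=\sum_aI_aUD_{a\pm1},\qquad N^\pm=\lambda^{-1}\sum_bE^\pm L_b(I+D_b).$$

The matrices $D_b$ depend on $E^\pm$. They enter only as outer $d\times d$ factors, which we bound in norm.

Clearly $Q^\top R^\pm=O_P(\epsilon\|Q\|_F)$. The first part of Lemma B.2, applied to the entries of $Q^\top E^\pm L_b$, gives the same bound for $Q^\top N^\pm$. Taking $Q=GI_aU$ in these bounds shows that $R^{-\top}G\,\Xi^+$ and $N^{-\top}GR^+$ are $O_P(\epsilon^2\|G\|)$. The remaining term is

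$$N^{-\top}GN^+=\lambda^{-2}\sum_{a,b}(I+D_a)^\top\big(L_a^\top E^+GE^+L_b\big)(I+D_b).$$

It is $O_P(\epsilon^2\|G\|_F)$ by the second part of Lemma B.2. ∎

## Appendix C. Proof of Theorem 3.4

For symmetric $G$ put

$$\Delta_G=(U+\Xi^-)^\top G(U+\Xi^+)-U^\top GU=(GU)^\top\Xi^++\Xi^{-\top}GU+\Xi^{-\top}G\,\Xi^+.\tag{8}$$

Since $K^2\preceq K$, we have $\|KU\|_F^2\le\operatorname{tr}S\le d\rho^2$. Lemma B.3 gives

$$\Delta_K=O_P(\rho\epsilon+\sqrt q\,\epsilon^2),\qquad \Delta_M=O_P(\epsilon+\sqrt n\,\epsilon^2)=O_P(\epsilon).$$

Hence w.h.p. $\hat S$ is defined and is similar to $\bar S=(I+\Delta_M)^{-1}(S+\Delta_K)$. Because $\|S\|=\rho^2\le\rho$,

$$\bar S-S=(I+\Delta_M)^{-1}(\Delta_K-\Delta_MS)=O_P(\rho\epsilon+\sqrt q\,\epsilon^2).\tag{9}$$

Let $\delta=\|\bar S-S\|$. As $S$ is symmetric, the eigenvalues of $S+t(\bar S-S)$, $0\le t\le1$, lie in the union of the closed discs of radius $\delta$ about the eigenvalues of $S$. By continuity in $t$, the connected component containing $\rho^2$ contains an eigenvalue of $\bar S$. That component has diameter at most $2d\delta$, and no eigenvalue has real part above $\rho^2+\delta$. Thus $|\hat\rho^2-\rho^2|\le2d\delta$, which is the first claim.

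For the second claim, use $|\hat\rho-\rho|\le|\hat\rho^2-\rho^2|/\rho$ when $\rho>q^{1/4}\epsilon$, and $|\hat\rho-\rho|\le|\hat\rho^2-\rho^2|^{1/2}$ otherwise. ∎

## Appendix D. Proof of Theorem 3.6

We use Le Cam's argument. Suppose that the target is constant under each of two priors, that its two values differ by $2\delta$, and that the two laws of the data are within total variation $1/3$. Then every estimator errs by at least $\delta$ with probability at least $1/3$ under one of the priors.

We also use a standard second-moment bound. Suppose that the edges inside a vertex set have probabilities $s/4+\delta_{ij}$, with $(\delta_{ij})$ random. The $\chi^2$ divergence of this mixture from the law with $\delta_{ij}=0$ obeys

$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{\delta_{ij}\delta'_{ij}}{v_0}\Big)\le\mathbb E\exp\Big(\frac1{v_0}\sum_{i<j}\delta_{ij}\delta_{ij}'\Big).\tag{10}$$

Here a prime denotes an independent copy, and $v_0=(s/4)(1-s/4)\ge3s/16$. The total variation distance is at most $\sqrt{\chi^2}/2$. Below, $S_m$ denotes a sum of $m$ independent uniform signs.

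**Part (a).** Let $m=\min\{p,\lfloor n/(2d+2)\rfloor\}$, so that $m\asymp p$. Let $N$ be the largest multiple of $2m$ not exceeding $n/(d+1)$. Then $N\ge n/(2d+2)$. Choose disjoint vertex sets $G_1,\dots,G_d$ of size $N$, and let $G_0$ be the rest.

Split $G_1$ into $m$ equal cells. Let $z_l$ be $+1$ on half of cell $l$, $-1$ on the other half, and zero elsewhere. The columns of $Z$ are $z_1,\dots,z_m$ and $p-m$ further linearly independent vectors, orthogonal to the $z_l$ and to $\mathbf 1_{G_0},\dots,\mathbf 1_{G_d}$. These exist because $p\le n-d-1$.

For $\omega\in\{\pm1\}^m$ and $0\le t\le1/4$, put $\xi=\sum_l\omega_lz_l$ and

$$X=\big[\tfrac12\mathbf 1_{G_1}+t\xi,\ \tfrac12\mathbf 1_{G_2},\ \dots,\ \tfrac12\mathbf 1_{G_d}\big].$$

Then

$$X^\top MX=\tfrac N4\big(I-\tfrac Nn\mathbf 1\mathbf 1^\top\big)+t^2Ne_1e_1^\top,\qquad X^\top KX=t^2Ne_1e_1^\top .$$

The first summand of $X^\top MX$ has eigenvalues in $[N/(4d+4),N/4]$, so $X^\top MX/n\succeq\kappa^{-1}I$. By the Sherman–Morrison formula,

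$$\rho^2=\frac{t^2}{t^2+\beta},$$

where $\beta\in[1/(4d+4),1/4]$ does not depend on $t$ or $\omega$. In particular, $(X,Z)\in\mathcal C(p,r)$ whenever $t\le r\sqrt\beta/2$. Let $c_1\le\sqrt\beta/4$ be a small constant depending only on $d$.

*The term $r\epsilon$.* Fix $\omega$, and compare $t_0=r\sqrt\beta/4$ with $t_1=t_0+c_1\epsilon\le2t_0$. The two values of $\rho^2$ differ by $\gtrsim c_1r\epsilon$. Only edges inside $G_1$ are affected. Their probabilities lie in $[s/16,9s/16]$ and change by at most $2sc_1\epsilon$. The Kullback–Leibler divergence is therefore $\lesssim n^2sc_1^2\epsilon^2=c_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation by $1/3$.

*The term $\sqrt p\,\epsilon^2$.* Compare $t=0$ with $t=c_1m^{1/4}\epsilon$ and uniformly random $\omega$. Here $\delta_{ij}=s\{t(\xi_i+\xi_j)/2+t^2\xi_i\xi_j\}$. Let $x=\xi^\top\xi'$, which has the law of $(N/m)S_m$. Since $\xi$ and $\xi'$ sum to zero and $|x|\le N$,

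$$\sum_{i<j}\delta_{ij}\delta'_{ij}=\frac{s^2}2\Big\{\Big(\frac N2-1\Big)t^2x+t^4x^2-Nt^4\Big\}\le\frac{s^2}2Nt^2|x| .$$

By (10), Jensen's inequality and the bound $\mathbb Ee^{|S_m|/\sqrt m}\le2\sqrt e$,

$$1+\chi^2\le\mathbb E\exp\big(3c_1^2|S_m|/\sqrt m\big)\le(2\sqrt e)^{3c_1^2}.$$

For small $c_1$ the total variation is at most $1/3$. The two values of $\rho$ are $0$ and a number of order $p^{1/4}\epsilon$. This proves the second bound in (a). Taking the larger of the two separations in $\rho^2$ proves the first.

**Part (b).** Let $Z_i$ and $\xi_i$ be independent uniform signs, and let $X_i=\frac12+tZ_i+\frac18\xi_i$ with $t\in\{\frac18-c_1\epsilon,\frac18\}$. Given the signs, the Kullback–Leibler bound above applies unchanged. The sample covariance matrix of $(Z_i,\xi_i)$ tends to $I$. Hence $\rho_{X,Z}$ and its derivative in $t$ converge in probability, uniformly on $[1/16,1/8]$, to those of $t/(t^2+1/64)^{1/2}$. So the two values of $\rho_{X,Z}$ differ by $\gtrsim c_1\epsilon$ w.h.p. Apply Le Cam's argument given the signs, and average the sum of the two error probabilities.

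**Part (c).** Take a set $G$ of $4p$ vertices, split into cells of four. On cell $l$ let $z_l=(1,-1,1,-1)$ and $\bar z_l=(1,1,-1,-1)$. Put $Z=[z_1,\dots,z_p]$ and $X=[\frac12\mathbf 1_G,\frac14\xi]$.

If $\xi=\sum\omega_lz_l$ then $\rho=1$, and if $\xi=\sum\omega_l\bar z_l$ then $\rho=0$. In both cases $X^\top MX/n\to\operatorname{diag}(1/16,1/32)$, so $(X,Z)\in\mathcal C(p,1)$ for large $n$. In both cases $\delta_{ij}=s\xi_i\xi_j/16$, and $\xi^\top\xi'$ has the law of $4S_p$ when $\omega$ is uniform. Since $sp\le1/8$, (10) gives

$$1+\chi^2\le\mathbb E\exp(sS_p^2/6)\le(1-sp/3)^{-1/2}<1.03 .$$

Each mixture is within total variation $0.09$ of the same law, and Le Cam's argument applies. ∎

## Appendix E. Proof of Theorem 3.7

Here $\epsilon=\sqrt s/\lambda$, $\sqrt n\,\epsilon\to0$ and $v_{ij}\asymp s$. Write $u=Uy$, where $y$ is a leading unit eigenvector of $S$. Then $U^\top h=0$, and the constraint in (3) is equivalent to

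$$\lambda CU=2hy^\top B^{-1}.\tag{11}$$

Let $\mathcal T=\{QU^\top+UQ^\top:Q\in\mathbb R^{n\times d}\}$. Within the symmetric matrices, the projection onto $\mathcal T$ is $\Pi C=C-(I-H)C(I-H)$, and $\mathcal T^\perp=\{C:CU=0\}$. With $g=P^\dagger u$, the matrix $C^0=2(hg^\top+gh^\top)$ lies in $\mathcal T$ and is feasible. So the constraint also reads $\Pi C=C^0$.

**Lemma E.1.** *We have $\|C^*\|_F\asymp1/\lambda$ and $V_*\asymp\epsilon^2$. With $\mu_i=|h_i|+n^{-1/2}$, there is $Q$ such that*
$$v\circ C^*=QU^\top+UQ^\top,\qquad \|Q_i\|\lesssim\frac{s\mu_i}{\lambda},\qquad |C^*_{ij}|\lesssim\frac{\mu_i+\mu_j}{\lambda\sqrt n}.$$

*Proof.* The matrix $C^0$ has the least Frobenius norm among feasible matrices, and $\|C^0\|_F^2=8\|h\|^2\|g\|^2\asymp\lambda^{-2}$. Since $v_{ij}\asymp s$, the first two claims follow.

Optimality gives $v\circ C^*\in\mathcal T$. We may take $Q=(I-H/2)(v\circ C^*)U(U^\top U)^{-1}$, so that $\|Q\|_F\lesssim s/\lambda$. Row $i$ of (11) reads

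$$\Big(\sum_j\frac{U_jU_j^\top}{v_{ij}}\Big)Q_i=\frac{2h_i}{\lambda}B^{-1}y-\sum_j\frac{U_jQ_j^\top}{v_{ij}}\,U_i .$$

The matrix on the left is $\succeq I/s$. As $\|U_i\|\lesssim n^{-1/2}$, Cauchy–Schwarz shows that the right side has norm $\lesssim\mu_i/\lambda$. This bounds $Q_i$, and hence $C^*_{ij}=(Q_i^\top U_j+U_i^\top Q_j)/v_{ij}$. ∎

**Lemma E.2.** *Let $\tilde P$ be symmetric of rank $d$ with $\|\tilde P-P\|=o(\lambda)$. Compute $\tilde v$, $\tilde C$ and $\tilde V$ from it as in Section 2.2. Then $\|\tilde C-C^*\|_F=o(1/\lambda)$ and $\tilde V/V_*\to1$.*

*Proof.* Tildes denote quantities computed from $\tilde P$. The nonzero eigenvalues of $P/\lambda$ are bounded above and below. Hence $\|\tilde H-H\|\to0$ and $\lambda\|\tilde P^\dagger-P^\dagger\|\to0$. Using the basis $\tilde HU$ and the eigengap of $S$, we obtain $\tilde u-u\to0$ and $\tilde h-h\to0$ for a suitable sign of $\tilde u$. Therefore

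$$\|\tilde\Pi-\Pi\|\to0,\qquad \|\tilde C^0-C^0\|_F=o(1/\lambda),\qquad \|\tilde C\|_F\lesssim1/\lambda .$$

Put $D=\tilde C-C^*$. Then $\Pi D=(\Pi-\tilde\Pi)\tilde C+\tilde C^0-C^0$. So both $\Pi D$ and $\tilde\Pi D$ have Frobenius norm $o(1/\lambda)$.

Next, $|\tilde v_{ij}-v_{ij}|\le s$ and $\|\tilde v-v\|_F\le\|\tilde P-P\|_F=o(ns)$. By Lemma E.1, for every $t>0$,

$$\lambda^2\|(\tilde v-v)\circ C^*\|_F^2\lesssim\frac{t+1}{n^2}\|\tilde v-v\|_F^2+s^2\sum_ih_i^2\,1\{nh_i^2>t\}.$$

By (5), it follows that $\|(\tilde v-v)\circ C^*\|_F=o(s/\lambda)$. The two optimality conditions now give

$$s\|D\|_F^2\lesssim\langle\tilde v\circ D,D\rangle=\langle\tilde v\circ\tilde C,\tilde\Pi D\rangle-\langle v\circ C^*,\Pi D\rangle+\langle(v-\tilde v)\circ C^*,D\rangle=o(s/\lambda^2).$$

The same estimates give $\tilde V-V_*=o(s/\lambda^2)$. ∎

**Proof of part (a).**

*Step 1: the weights may be taken $\mathcal F$-measurable.* By Lemma B.2, $\Gamma_{ab}-W_a^\top P_{ab}W_b=O_P(\sqrt s)=o_P(\hat\lambda^{1/2})$. The shift $\vartheta$ is uniform and independent of these two matrices and of $\hat\lambda$. So the two matrices have the same rounding w.h.p. We may therefore round $W_a^\top P_{ab}W_b$ instead, which makes $\tilde P$ and $\tilde C$ measurable with respect to $\mathcal F$.

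By Lemmas 3.2 and B.1, each block of the matrix defining $\tilde P$ is within $o_P(\lambda)$ of the corresponding block of $P$. Truncation to rank $d$ at most doubles the spectral error. Lemma E.2 gives $\|\tilde C-C^*\|_F=o_P(1/\lambda)$ and $\tilde V/V_*\to1$ in probability.

*Step 2: expansion of $\hat\rho^2$.* By (9), $\|\bar S-S\|=O_P(\epsilon)$. The eigenvalue $\rho^2$ is separated from the other eigenvalues of $S$, and from 0 and 1. First-order perturbation, (8) and Lemma B.3 give

$$\hat\rho^2-\rho^2=y^\top(\Delta_K-\rho^2\Delta_M)y+O_P(\epsilon^2)=h^\top(\Xi^++\Xi^-)y+O_P(\sqrt n\,\epsilon^2).\tag{12}$$

The remainder is $o_P(\epsilon)$.

*Step 3: expansion of the correction.* The variables $\pi_{ij}$, $i<j$, are pairwise independent with mean 1 and variance $1/2$. Hence

$$\lambda^2\,\mathbb E\|(\pi\circ C^*-C^*)U\|_F^2\le\lambda^2\sum_{i,j}(C^*_{ij})^2\|U_j\|^2=O(1/n).$$

Put $G=\lambda\,\pi\circ\tilde C$. By Step 1 and (11),

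$$\|G\|_F=O_P(1),\qquad \|GU-2hy^\top B^{-1}\|_F=o_P(1),\qquad U^\top GU=o_P(1).$$

By (7), $\hat P=\lambda(U+\Xi^+)\hat B(U+\Xi^-)^\top$ with $\hat B=B+O_P(\epsilon)$. Using (8) and Lemma B.3,

$$\begin{aligned}\tfrac12\langle\pi\circ\tilde C,\hat P-P\rangle&=\tfrac12\operatorname{tr}\{(\hat B-B)U^\top GU\}+\tfrac12\operatorname{tr}(\hat B\Delta_G)\\&=h^\top(\Xi^++\Xi^-)y+o_P(\epsilon).\end{aligned}$$

This cancels the leading term of (12). The estimate (4) therefore equals $\rho^2+\sum_{i<j}\pi_{ij}\tilde C_{ij}E_{ij}+o_P(\epsilon)$. Replacing $\tilde C$ by $C^*$ adds a conditionally centered term with variance $\lesssim s\|\tilde C-C^*\|_F^2=o_P(\epsilon^2)$.

*Step 4: the limit law.* Let $\bar\pi$ be the average of $\pi$ over the $J$ partitions. Then

$$\hat\theta_J-\rho^2=\sum_{i<j}\bar\pi_{ij}C^*_{ij}E_{ij}+o_P(\epsilon).$$

The $\bar\pi_{ij}$ are bounded, pairwise independent and independent of $E$, with $\mathbb E\bar\pi_{ij}^2=1+1/(2J)$. By Lemma E.1, both $\max_{i,j} v_{ij}(C^*_{ij})^2$ and $\sum_iv_{ii}(C^*_{ii})^2$ are $O(V_*/n)$. By Chebyshev's inequality, the variance of the sum given the partitions is $(1+1/(2J)+o_P(1))V_*$. Each summand is $O(1/(\lambda\sqrt n))=o(\epsilon)$. Lindeberg's theorem completes the proof. ∎

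**Proof of part (b).** With $Q$ from Lemma E.1, define

$$U^{(t)}=U+\frac{t\,QB^{-1}}{\lambda\sqrt{V_*}},\qquad X^{(t)}=U^{(t)}(nB)^{1/2}.$$

For fixed $t$, we have $\|U^{(t)}-U\|_F=O(\epsilon)$ and $\|X^{(t)}-X\|_{2,\infty}=O(\sqrt n\,\epsilon)\to0$. The corresponding vector $h^{(t)}$ satisfies $\|h^{(t)}-h\|\to0$, which preserves (5). So $X^{(t)}$ eventually satisfies Assumptions 1 and 4 with any larger $\kappa$. By Lemma E.2, its value of (3) is $(1+o(1))V_*$. Part (a) thus holds under $X^{(t)}$.

The edge probabilities change by $\delta=t\,v\circ C^*/\sqrt{V_*}+\delta^{(2)}$, where $\|\delta^{(2)}\|_F=O(\lambda\epsilon^2)=o(s)$. By Lemma E.1, $\max|\delta_{ij}|/v_{ij}\to0$ and $\sum_{i<j}\delta_{ij}^2/v_{ij}\to t^2$. Under $X$, the log-likelihood ratio is therefore

$$\sum_{i<j}\log\Big(1+\frac{\delta_{ij}E_{ij}}{v_{ij}}\Big)=t\Lambda_n-\frac{t^2}2+o_P(1),\qquad \Lambda_n=\frac{1}{\sqrt{V_*}}\sum_{i<j}C^*_{ij}E_{ij}\Rightarrow N(0,1).$$

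By (11),

$$\frac{2}{\lambda}h^\top QB^{-1}y=\operatorname{tr}(Q^\top C^*U)=\tfrac12\langle C^*,v\circ C^*\rangle=V_* .$$

First-order perturbation then gives

$$\rho_t^2-\rho^2=2h^\top(U^{(t)}-U)y+O(\epsilon^2)=t\sqrt{V_*}+o(\sqrt{V_*}).$$

The family is thus locally asymptotically normal with unit information, and the rescaled target $V_*^{-1/2}(\rho_t^2-\rho^2)$ converges to $t$. For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) is the inequality stated in (b). ∎
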